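# Stable Constraint Matrices Are Asymptotically Orthogonal to Noise: The Minimal Stabilizing Correction of a Pair of Dual Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correction, minimal in the Euclidean norm, that makes the solutions of a pair of dual linear programs in inequality form stable for all right-hand sides and objectives. Call an $m\times n$ matrix stable if, in the best row and column scaling with largest entry 1, the Lipschitz constant of the optimal solutions is at most $\exp(d^{1/100})$, where $d=\min(m,n)$. We prove that, as $d\to\infty$, the stable matrices of unit norm have metric entropy $o(mn)$. They are also uniformly almost orthogonal to noise with independent entries of mean zero, unit variance and bounded fourth moment. Two consequences follow. For a pure noise matrix $A$, with probability tending to one, every stabilizing correction has norm at least $(1-o(1))\|A\|$, so nothing is asymptotically better than erasing the matrix. If a stable matrix of norm $O(\sqrt{mn})$ is observed with such noise, a nearly minimal stabilizing correction recovers it with mean squared error per entry tending to zero in probability.

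**Keywords:** dual pairs of linear programs, minimal matrix correction, Euclidean norm, regularization, circuit imbalance, metric entropy.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $d=\min(m,n)$. We work with the dual pair of linear programs (LP)

$$L(A,b,c):\ Ax\le b,\ x\ge0,\ c^{\mathrm T}x\to\max,\qquad L^*(A,b,c):\ A^{\mathrm T}u\ge c,\ u\ge0,\ b^{\mathrm T}u\to\min .$$

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ for its inner product. The spectral norm is $\|\cdot\|_2$, the largest modulus of an entry is $\|\cdot\|_\infty$, and the least singular value is $\sigma_{\min}$. Put

$$\chi(A)=\max\{\|A_{IJ}^{-1}\|_2:\ A_{IJ}\text{ is a nonsingular square submatrix of }A\},\qquad\chi(0)=0 .$$

Classical sensitivity theory (see, e.g., [1, 2]) gives this number the following meaning.

**Theorem 1.** The number $\chi(A)$ is the least constant such that $\|x-x'\|\le\chi(A)\|b-b'\|$ whenever $x$ and $x'$ are the unique optimal solutions of $L(A,b,c)$ and $L(A,b',c)$. The same holds for the dependence of the dual solution on $c$.

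To remove the influence of the units of measurement, define

$$\chi^*(A)=\inf\ \|D_1AD_2\|_\infty\,\chi(D_1AD_2),$$

where $D_1,D_2$ range over positive diagonal matrices. The set $\mathcal M_K=\{M:\chi^*(M)\le K\}$ contains zero and is closed under multiplication by real numbers. The problem of the minimal stabilizing correction is

$$S(K):\qquad A+H\in\mathcal M_K,\qquad\|H\|\to\min. \tag{1}$$

Its infimum is denoted by $\rho_K(A)$. Slack variables bring the pair to canonical form with the matrix $[A\ \ I_m]$. The slack columns are not corrected in (1).

Matrix correction as a means of regularization goes back to Tikhonov [3]. Leonov [4] selects, among the matrices compatible with the data, one whose pseudoinverse has the least norm. This one matrix serves all right-hand sides, and (1) is the corresponding problem for LP.

Erokhin, Krasnikov, Volkov and Khvostov [5, 6] name the instability of optimal solutions as a reason for correcting a dual pair. They determine the minimal correction when $b$, $c$ and the optimal solutions are prescribed.

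Measures closely related to $\chi$ and $\chi^*$ govern the running time of the algorithms in [7, 8]. The structure of matrices for which these measures are bounded is much less understood. Paper [9] bounds their number of non-collinear columns, and [10] proves an exponential lower bound, valid under rescaling, for a particular family.

For fixed $b$ and $c$, a small random perturbation makes Renegar's condition number polynomial with high probability [11]. Measures taken over all bases behave differently. Paper [12] gives upper bounds for Gaussian matrices. Rademacher and Shu [13] prove that a Gaussian matrix with proportionally more columns than rows has, with high probability, an exponentially ill-conditioned square submatrix. This is the closest earlier result known to us. It concerns the random matrix itself, and does not cover a correction chosen after the matrix is seen.

The present work bounds the size of the whole set $\mathcal M_K$ for $K\le\exp(d^{1/100})$. From this bound we determine the effect of noise on the value and on the solutions of (1). The results are stated in Section 3 and proved in Sections 4 and 5.

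## 2 Stabilizing corrections for systems of linear equations and for dual pairs

For a system of linear equations, stabilization is cheap. Replace by zero the singular values of $A\ne0$ that are below $\varepsilon\|A\|/\sqrt d$. This correction satisfies

$$\|H\|\le\varepsilon\|A\|,\qquad\|A+H\|_2\,\|(A+H)^+\|_2\le\sqrt d/\varepsilon .$$

For LP, all square submatrices must be treated at once. We recall the reason.

**Proof of Theorem 1.** Let $A_{IJ}$ be nonsingular. Prescribe the solutions as in [5]: let $x$ and $u$ be the indicator vectors of $J$ and $I$, and put

$$b=Ax+(\mathbf 1-u),\qquad c=A^{\mathrm T}u-(\mathbf 1-x).$$

These solutions are strictly complementary and unique. A small change $\Delta b$ changes $x_J$ by $A_{IJ}^{-1}\Delta b_I$. Hence no constant below $\chi(A)$ is valid.

Conversely, unique optimality of $x$ and $x'$ persists under small changes of $c$. So we may assume that no nonbasic reduced cost vanishes at any basis. The optimal solution then exists and is unique along the segment $[b,b']$. Finitely many closed intervals cover this segment, and on each of them the solution is given by one formula $x_J=A_{IJ}^{-1}b_I$, with the other coordinates zero. Summation gives the bound.

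The dual assertion follows by passing to $L(-A^{\mathrm T},-c,-b)$. ∎

**Example 1.** Let $0<t<1$ and

$$A=\begin{pmatrix}1&1&0\\1&1+t&1\end{pmatrix},\qquad b=\begin{bmatrix}2\\2+t+s\end{bmatrix},\qquad c=\begin{bmatrix}2\\2+t\\0\end{bmatrix}.$$

For $|s|<t$ the optimal solution is $(1-s/t,\,1+s/t,\,0)^{\mathrm T}$, so $\chi(A)\ge\sqrt2/t$. Replacing $1+t$ by $1$ is a correction of norm $t$, and it gives $\chi=(1+\sqrt5)/2$. Thus a correction can remove an ill-conditioned submatrix by making it exactly singular. A lower bound for (1) has to allow for this.

**Remark 1.** Let $\kappa$ be the circuit imbalance of $[D_1AD_2\ \ I_m]$, that is, the largest modulus of a ratio of determinants of two adjacent bases [8, 9]. By Cramer's rule, $\kappa$ bounds the entries of $D_1AD_2$ and of the inverses of its nonsingular submatrices. Hence $\chi^*(A)\le d\kappa^2$. For large $d$, our results therefore cover all matrices whose optimally rescaled circuit imbalance is at most $\exp(d^{1/101})$. These include the integer matrices whose minors obey that bound.

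## 3 The minimal stabilizing correction of a dual pair with a noisy matrix

Put $K_d=\exp(d^{1/100})$. A *noise of level $R\ge1$* is a random $m\times n$ matrix $\Xi$ with independent entries satisfying $\mathbf E\xi_{ij}=0$ and $\mathbf E\xi_{ij}^4\le R$. The main result is the following.

**Theorem 2.** For every $\varepsilon\in(0,1)$ and $R\ge1$ there is $d_0$ such that, for all $m,n\ge d_0$ and every noise $\Xi$ of level $R$,

$$\mathbf E\,\sup\{|\langle\Xi,M\rangle|:\ M\in\mathcal M_{K_d},\ \|M\|\le1\}\le\varepsilon\sqrt{mn}. \tag{2}$$

**Corollary 1.** For every $\varepsilon\in(0,1)$ and all sufficiently large $d$, the matrices of unit norm in $\mathcal M_{K_d}$ can be covered by $e^{\varepsilon mn}$ balls of radius $\varepsilon$.

Indeed, by Sudakov's inequality [14], the logarithm of the covering number is at most $C\varepsilon^{-2}$ times the square of the left side of (2) for standard Gaussian $\Xi$. Apply Theorem 2 with a smaller parameter. For comparison, the whole unit sphere needs $(1/\varepsilon)^{\Theta(mn)}$ balls when $\varepsilon$ is small.

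**Problem $S(K)$ with approximate data.** The exact matrix $A_0$ is unknown, and $A=A_0+\Xi$ is observed. We ask how large the correction (1) is, and how far the corrected matrix lies from $A_0$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ and $R\ge1$ there is $d_0$ with the following property. Let $m,n\ge d_0$, $0\le K\le K_d$ and $\|A_0\|^2\le Rmn$. Let $A=A_0+\Xi$, where $\Xi$ is a noise of level $R$. Then, with probability at least $1-\varepsilon$,

$$\bigl|\rho_K(A)^2-\rho_K(A_0)^2-\|\Xi\|^2\bigr|\le\varepsilon mn, \tag{3}$$

and every $H$ with $A+H\in\mathcal M_K$ and $\|H\|^2\le\rho_K(A)^2+\varepsilon mn$ satisfies

$$\|A+H-A_0\|^2\le\rho_K(A_0)^2+2\varepsilon mn. \tag{4}$$

**Corollary 2.** Let $A$ be a noise of level $R$ with unit variances, and let $d\ge d_0(\varepsilon,R)$. With probability at least $1-\varepsilon$, every $H$ with $\|H\|\le(1-\varepsilon)\|A\|$ gives $\chi^*(A+H)>\exp(d^{1/100})$.

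To see this, apply (3) with $A_0=0$ and $\varepsilon/4$. By Chebyshev's inequality, $\|A\|^2\ge mn/2$ with probability tending to one. On both events $\rho_{K_d}(A)^2\ge(1-\varepsilon/2)\|A\|^2>(1-\varepsilon)^2\|A\|^2$.

The correction $H=-A$ is always admissible, so the bound is asymptotically exact. In terms of Theorem 1, after any such smaller correction and any change of units, some $b$ and $c$ give an optimal solution of superpolynomial sensitivity.

**Corollary 3.** If $A_0\in\mathcal M_K$ in Theorem 3, then on the same event every nearly minimal correction as in (4) satisfies $\|A+H-A_0\|^2\le2\varepsilon mn$.

Thus the minimal correction removes almost all of a noise that is as large as the entries themselves. It needs no knowledge of the noise level or of the structure of $A_0$.

**Example 2.** The bound $K_d$ cannot be replaced by $e^{\alpha d}$ for any $\alpha>0$.

Add independent $N(0,1/(4r^2))$ entries to an arbitrary $r\times r$ matrix. With probability at least $3/4$ this perturbation has norm at most 1. If a square submatrix has $\sigma_{\min}\le s$, one of its rows lies within $\sqrt r\,s$ of the span of the others. This has probability at most $2r^{5/2}s$. There are fewer than $4^r$ square submatrices, so some correction of norm at most 1 gives $\chi\le4r^{5/2}4^r$.

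Now fix an integer $l$ and let $A$ be a standard Gaussian matrix of order $n=lr$. Keep $l$ diagonal blocks, correct each as above, and erase the rest. With probability tending to one, the result has $\chi^*\le5^{n/l}$, while $\|H\|^2=(1-1/l+o(1))\|A\|^2$.

**Remark 2.** The exponent $1/100$ is not optimized. We do not know whether $K_d$ can be replaced by $e^{o(d)}$. The results are asymptotic, and we give no algorithm for (1).

## 4 Ill-conditioned submatrices of a matrix with independent rows

The proof of Theorem 2 has two parts. Here we show that independent rows containing enough randomness produce a submatrix that is nearly, but not exactly, singular. In Section 5 we extract such rows from any family of matrices that violates (2).

Consider a random vector

$$X=a+(\zeta_1w_1,\dots,\zeta_kw_k)\in\mathbb R^k.$$

Its *type* $(a,w)$ is random and takes finitely many values. The $\zeta_j$ are independent uniform signs, independent of the type. Put $F=\{j:w_j\ne0\}$. For $\beta\in(0,1)$, call $X$ *$\beta$-rich* if, for all outcomes,

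$$\|X\|^2\le k/\beta,\qquad|F|\ge\beta k,\qquad\beta\le|w_j|\le1/\beta\quad(j\in F). \tag{5}$$

From now on $c,C,c_i,C_i$ denote positive constants depending only on $\beta$. The number $k$ is large in terms of the fixed parameters, and all $o(1)$ terms are uniform over the distributions considered.

**Theorem 4.** Fix $\beta$. Let a matrix have at least $k^{19/2}$ rows, which are independent copies of a $\beta$-rich vector in $\mathbb R^k$. With probability $1-o(1)$ it has a square submatrix whose least singular value lies in

$$W=\bigl[e^{-2\sqrt k},\ e^{-\sqrt{\beta k}/2}\bigr].$$

Call a $\beta$-rich vector *$(\gamma,\tau)$-balanced* if

$$\mathbf P(j\in F)\ge\beta\ \text{ for all }j,\qquad\mathbf P(|F\cap U|<\beta|U|)\le\tau\ \text{ whenever }|U|\ge\gamma k. \tag{6}$$

**Lemma 1.** Let $X$ be $\beta$-rich, $0<\gamma<1$ and $0<\tau\le1/2$. There are a set $J$ with $|J|\ge\beta k/4$ and an event $\mathcal E$, determined by the type and of probability at least $\tau^{4/(\gamma\beta)}$, with the following property. Conditioned on $\mathcal E$, the vector $X_J$ is $(\beta^2/4)$-rich and $(\gamma,\tau)$-balanced.

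**Proof.** Put $\gamma_0=\gamma\beta/4$. Start with $J=\{1,\dots,k\}$ and the sure event $\mathcal E$. As long as some $U\subset J$ with $|U|\ge\gamma_0k$ satisfies

$$\mathbf P\bigl(|F\cap U|<\beta|U|/2\mid\mathcal E\bigr)>\tau,$$

delete $U$ from $J$ and intersect $\mathcal E$ with the displayed event. There are at most $1/\gamma_0$ steps, which gives the bound on $\mathbf P(\mathcal E)$. On the final event, the deleted sets contain at most $\beta k/2$ elements of $F$.

Let $U_0=\{j\in J:\mathbf P(j\in F\mid\mathcal E)<\beta/4\}$. If $|U_0|\ge\gamma_0k$, the stopping rule gives $\mathbf E(|F\cap U_0|\mid\mathcal E)\ge(1-\tau)\beta|U_0|/2\ge\beta|U_0|/4$, a contradiction. So after deleting $U_0$ we still have $|J|\ge|F\cap J|\ge\beta k/4$ on $\mathcal E$.

Finally, $k/\beta\le4|J|/\beta^2$, and $|U|\ge\gamma|J|$ implies $|U|\ge\gamma_0k$. This gives (5) and (6) with the parameter $\beta^2/4$. ∎

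The next lemma follows the scheme of Rudelson and Vershynin [15], with random rounding and an averaged characteristic function as in [16]. The theorems of [16] require every entry to be anticoncentrated. Here most entries of a row may be fixed by its type, so we give the proof. Put $\eta=e^{-\sqrt k}$.

**Lemma 2.** For every $\beta$ there are $\gamma,\tau,c,C>0$ with the following property. Let $X$ be $\beta$-rich and $(\gamma,\tau)$-balanced, and let the rows of $B$ be $k-1$ independent copies of $X$. With probability at least $1-e^{-ck}$, the matrix $B$ is *regular*, meaning that every unit vector $\nu$ with $B\nu=0$ satisfies

$$\mathbf P_X(|\langle X,\nu\rangle|\le t)\le Ct\qquad\text{for all }t\ge\eta^2. \tag{7}$$

**Proof.** The constants below do not depend on $\tau$, which is chosen last.

Suppose $B\theta=0$ and $h>0$. Round the coordinates of $\theta$ independently and without bias to neighboring points of $h\mathbb Z$. The result $\theta'$ has $\mathbf E\|\theta'\|_1=\|\theta\|_1$ and $\mathbf E\|B\theta'\|^2\le h^2\|B\|^2/4\le h^2k^2/(4\beta)$. By Markov's inequality, some $\theta'\in h\mathbb Z^k$ satisfies

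$$\|\theta'-\theta\|\le h\sqrt k,\qquad\|\theta'\|_1\le2\|\theta\|_1,\qquad\|B\theta'\|\le hk/\sqrt\beta. \tag{8}$$

*Step 1: null vectors are spread.* Fix a unit vector $\theta$ and put $V=\sum w_j^2\theta_j^2$. By (5) and (6), $V\le\beta^{-2}$ and $\mathbf EV\ge\beta^3$. Hence $\mathbf P(V\ge\beta^3/2)\ge\beta^5/2$.

Given the type, the Paley–Zygmund inequality and the symmetry of the signs give $|\langle X,\theta\rangle|\ge\sqrt{V/2}$ with probability at least $1/24$. Thus $\mathbf P(|\langle X,\theta\rangle|\ge c_1)\ge c_1$. Chernoff's bound gives, for some $c_2<1$,

$$\mathbf P(\|B\theta\|\le c_2\sqrt k)\le e^{-c_2k}. \tag{9}$$

Suppose a unit null vector $\nu$ has $\|\nu\|_1\le\alpha\sqrt k$. Apply (8) with $h=c_2\sqrt\beta/(2\sqrt k)$. Then $\|\theta'\|\ge1/2$ and $\|B\theta'\|\le c_2\sqrt k\,\|\theta'\|$.

Moreover, $\theta'/h$ is an integer vector of $\ell_1$-norm at most $s=\lfloor4\alpha k/(c_2\sqrt\beta)\rfloor$. There are at most $\binom{2k+s}{s}$ such vectors. Fix $\alpha=\alpha(\beta)\in(0,1)$ so small that this number is at most $e^{c_2k/2}$. By (9), except with probability $e^{-c_2k/2}$, all unit null vectors have $\|\nu\|_1>\alpha\sqrt k$. We consider only such $\nu$ below.

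Put

$$U=\{j:\ \alpha/(4\sqrt k)\le|\nu_j|\le4/(\alpha\sqrt k)\}.$$

The smaller and the larger coordinates each contribute at most $\alpha\sqrt k/4$ to $\|\nu\|_1$. The Cauchy–Schwarz inequality then gives $|U|\ge\alpha^2k/4$. We set $\gamma=\alpha^2/4$.

*Step 2: characteristic functions.* Define

$$T(\theta)=\sum_j\operatorname{dist}(w_j\theta_j,\mathbb Z)^2,\qquad\psi(\theta)=\mathbf Ee^{-T(\theta)},\qquad Q(\theta)=\sup_y\mathbf P(|\langle X,\theta\rangle-y|\le1).$$

Since $|\cos\pi x|\le\exp(-2\operatorname{dist}(x,\mathbb Z)^2)$, we have $|\mathbf Ee^{i\pi\langle X,\theta\rangle}|\le\mathbf Ee^{-2T(\theta)}$.

If $\|\theta'-\theta\|\le\beta$, then $|\sqrt{T(s\theta')}-\sqrt{T(s\theta)}|\le1$ for $0\le s\le1$. In particular, $2T(s\theta')\ge T(s\theta)-2$. Esseen's inequality (see [16, Lemma 2.2]) states that $Q(\theta')\le C\int_0^1|\mathbf Ee^{i\pi s\langle X,\theta'\rangle}|\,ds$. Therefore

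$$Q(\theta')\le C_1\int_0^1\psi(s\theta)\,ds\qquad\text{whenever }\|\theta'-\theta\|\le\beta. \tag{10}$$

For $0\le s\le\alpha\beta\sqrt k/8$ and $j\in U$ we have $|w_js\nu_j|\le1/2$. By (6), $T(s\nu)\ge c_3s^2$ except with probability $\tau$. So in this range $\psi(s\nu)\le\tau+e^{-c_3s^2}$, and the range contains $[0,1/\tau]$ for large $k$.

Let $D$ be the least $s\ge1/\tau$ with $\psi(s\nu)\ge s^{-2}$, or $\infty$ if there is none. Then

$$\int_0^D\psi(s\nu)\,ds\le1+\int_0^\infty e^{-c_3s^2}ds+\int_1^\infty s^{-2}ds=C_2. \tag{11}$$

If $D>\eta^{-2}$, then (10) with $\theta'=\theta=\nu/t$ gives (7). It remains to exclude $D\le\eta^{-2}$.

*Step 3: counting.* Let $\Delta$ be the power of two with $D\le\Delta<2D$, and put $\omega=3\sqrt{\ln\Delta}$. Apply (8) to $\theta=D\nu$ with $h=\beta/\sqrt k$. Then $\|B\theta'\|^2\le k$.

The inequality $\psi(\theta)\ge\Delta^{-2}$ implies $\mathbf P(T(\theta)\le3\ln\Delta)\ge\Delta^{-3}$. Also $T(\theta')\le2T(\theta)+2$. Together with (10) and (11), this places $\theta'$ in the nonrandom set

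$$\mathcal N_\Delta=\bigl\{\theta'\in h\mathbb Z^k:\ \|\theta'\|\le2\Delta,\ \ Q(\theta')\le2C_1C_2/\Delta,\ \ \mathbf P(T(\theta')\le\omega^2)\ge\Delta^{-3}\bigr\}.$$

For a fixed type, the number of $\theta'\in h\mathbb Z^k$ with $\|\theta'\|\le2\Delta$ and $T(\theta')\le\omega^2$ is at most $e^{5k}\prod_j\Sigma_j$, where

$$\Sigma_j=\sum_{t\in h\mathbb Z}\exp\Bigl(-\frac{kt^2}{\Delta^2}-\frac{k\operatorname{dist}(w_jt,\mathbb Z)^2}{\omega^2}\Bigr).$$

The sum of $e^{-(t-t_0)^2/v^2}$ over a progression with step $g$ is at most $1+2v/g$. Hence $\Sigma_j\le C\Delta$ for every $j$.

For $j\in F$, group the points $t$ by the nearest $t_0\in w_j^{-1}\mathbb Z$. Then $|t|\ge|t_0|/2$ and $\operatorname{dist}(w_jt,\mathbb Z)\ge\beta|t-t_0|$. Therefore

$$\Sigma_j\le\Bigl(1+\frac{4\Delta}{\beta\sqrt k}\Bigr)\Bigl(1+\frac{2\omega}{\beta^2}\Bigr)\le C\Delta\Bigl(\frac\omega\Delta+\frac\omega{\sqrt k}\Bigr)\le C\Delta\cdot4\sqrt\tau.$$

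The last step uses $\omega/\Delta\le3\sqrt\tau$ and $\omega^2\le27\sqrt k$. Take $\tau\le1/16$. Averaging over the type and using $|F|\ge\beta k$, we obtain

$$|\mathcal N_\Delta|\le\Delta^3(C_3\Delta)^k(4\sqrt\tau)^{\beta k}.$$

For each $\theta'\in\mathcal N_\Delta$ we have $\mathbf Ee^{-\langle X,\theta'\rangle^2}\le CQ(\theta')\le C_4/\Delta$. Hence $\mathbf P(\|B\theta'\|^2\le k)\le e^k(C_4/\Delta)^{k-1}$.

The probability that this event occurs for some $\theta'\in\mathcal N_\Delta$ is thus at most $\Delta^4\bigl(C_5(4\sqrt\tau)^\beta\bigr)^k$. Choose $\tau$ so that $C_5(4\sqrt\tau)^\beta\le e^{-2}$. The sum over the powers of two $\Delta\le2e^{2\sqrt k}$ is then at most $e^{-k}$. ∎

The next lemma is a second moment argument. Its Gaussian precedent is [13].

**Lemma 3.** Let $X$ be as in Lemma 2. With probability $1-o(1)$, some $k$ out of $k^9$ independent copies of $X$ form a matrix with $\eta^2\le\sigma_{\min}\le\eta$.

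**Proof.** Let $G$ have independent rows $X_1,\dots,X_k$ distributed as $X$. Let $\mathcal B$ be the event that the following three conditions hold:

1. $\eta k^{-3}\le\sigma_{\min}(G)\le\eta$.
2. Every $k-1$ rows form a regular matrix.
3. Every row is at distance more than $\beta/k$ from the span of any set of at most $\sqrt k$ other rows.

This event is invariant under permutations of the rows.

*Conditions 2 and 3 fail with probability at most $e^{-ck}$.* For condition 2 this follows from Lemma 2. For condition 3 we use an approximate form of Odlyzko's argument [17].

Fix a subspace $E$ of dimension $j\le\sqrt k$. Choose a set $\Gamma$ of $j$ coordinates on which a basis of $E$ has the largest minor in modulus. Cramer's rule gives $\|v\|_\infty\le j\|v_\Gamma\|_\infty$ for $v\in E$.

Fix the type and the signs on $\Gamma$. If two values of $X$ lie within $\beta/k$ of $E$, their difference $z$ vanishes on $\Gamma$ and lies within $2\beta/k$ of $E$. Hence $\|z\|_\infty\le2(j+1)\beta/k<2\beta$, which forces $z=0$ by (5). So $X$ lies within $\beta/k$ of $E$ with probability at most $2^{\sqrt k-\beta k}$. A union bound over at most $k(k+1)^{\sqrt k}$ choices proves the claim.

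*A lower bound for $p=\mathbf P(\mathcal B)$.* Fix $X_1,\dots,X_{k-2}$ and a plane orthogonal to them. In this plane take $l=\lceil\pi\sqrt{k/\beta}/\eta\rceil$ unit vectors with consecutive angles $\pi/l$. To every value of $X$ we can assign one of them, $v$, with $|\langle X,v\rangle|\le\eta/2$.

The rows $X_{k-1}$ and $X_k$ receive the same $v$ with probability at least $1/l$, and then $\|Gv\|\le\eta$. Thus $\mathbf P(\sigma_{\min}(G)\le\eta)\ge c\eta/\sqrt k$.

If $\sigma_{\min}(G)<\eta k^{-3}$, some row lies within $\eta k^{-5/2}$ of the span of the others. By (7), this occurs together with condition 2 with probability at most $C\eta k^{-3/2}$. Consequently $p\ge\eta/k$.

*Conditioning on a few rows.* Let $1\le|I|\le\sqrt k$. On $\mathcal B$, take a unit vector $y$ with $\|y^{\mathrm T}G\|\le\eta$.

Suppose that $|y_i|<k^{-4}$ for all $i\notin I$. Then the largest coordinate of $y$ lies in $I$, and condition 3 gives

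$$\beta k^{-3/2}\le\Bigl\|\sum_{i\in I}y_iX_i\Bigr\|\le\eta+k^{-3}\sqrt{k/\beta}.$$

This is false for large $k$. Hence some row outside $I$ lies within $k^4\eta$ of the span of the others, and those others form a regular matrix. Conditioning on them and applying (7), we get

$$\mathbf P(\mathcal B\mid X_i,\ i\in I)\le Ck^5\eta\le Ck^6p. \tag{12}$$

*The second moment.* Let $Z$ count the $k$-subsets of the $k^9$ copies that satisfy $\mathcal B$. Two independent uniform $k$-subsets have at least $j$ common elements with probability at most $(k^2/k^9)^j$.

Disjoint subsets give independent events. For intersections of size between $1$ and $\sqrt k$ we use (12). For larger intersections we bound the joint probability by $p$. This gives

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le1+Ck^{-1}+k^{-7\sqrt k}\,k\,e^{\sqrt k}=1+o(1).$$

Therefore $\mathbf P(Z>0)=1-o(1)$. ∎

**Proof of Theorem 4.** Take $\gamma$ and $\tau$ from Lemma 2 for the parameter $\beta^2/4$, and apply Lemma 1. The event $\mathcal E$ has probability bounded below in terms of $\beta$. So, with probability $1-o(1)$, at least $k^9$ rows satisfy it.

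Given which rows these are, their restrictions to $J$ are independent copies of a rich balanced vector. Its dimension $r$ satisfies $\beta k/4\le r\le k$. Lemma 3 gives a submatrix with $\sigma_{\min}\in[e^{-2\sqrt r},e^{-\sqrt r}]\subset W$. ∎

## 5 The size of the set of stable matrices and the proofs of the main theorems

Let $S$ be an $m\times n$ matrix of independent uniform signs. We first treat a fixed scaling.

**Lemma 4.** For every $\varepsilon\in(0,1)$ and all sufficiently large $d$,

$$\mathbf E\,\sup\{\langle S,M\rangle:\ \|M\|^2\le mn,\ \chi(M)\le K_d^4\}\le\varepsilon mn.$$

A maximizing matrix may depend on $S$ in an arbitrary way. Nevertheless, after conditioning on a small part of it, a block of its entries becomes almost independent, even at exponentially fine precision. The device is the entropy form of de Finetti's theorem, also known as correlation rounding (cf. [18]). We write $\operatorname{Ent}$ for Shannon entropy and use its standard properties, including Pinsker's inequality [19].

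**Proof.** Suppose the inequality fails for arbitrarily large $d$. Put

$$k=\lfloor d^{1/46}\rfloor,\quad N=k^{10},\quad q=k^{23},\quad p=k^{44},\quad h=e^{-3\sqrt k},\quad\delta=\varepsilon/16,\quad\beta=\delta^2/4.$$

*Step 1: discretization.* Round the entries of all admissible $M$ toward zero to multiples of $h$. This gives a finite set $\mathcal F$.

A square submatrix of an admissible $M$ has $\sigma_{\min}=0$ or $\sigma_{\min}\ge K_d^{-4}$. For orders at most $k$, rounding changes $\sigma_{\min}$ by at most $kh$. Since $\sqrt k\sim d^{1/92}$, for large $d$ we obtain:

$$\text{no square submatrix of order at most }k\text{ of a member of }\mathcal F\text{ has }\sigma_{\min}\in W. \tag{13}$$

Choose $Y$ uniformly among the maximizers of $\langle S,\cdot\rangle$ on $\mathcal F$. The joint law of $(S,Y)$ is invariant under permutations of rows and of columns. Hence, for every $i,j$,

$$\mathbf ES_{ij}Y_{ij}\ge\varepsilon-h\ge3\varepsilon/4,\qquad\mathbf EY_{ij}^2\le1. \tag{14}$$

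Comparing with the law proportional to $e^{-|y|}$ on $h\mathbb Z$, we get

$$\operatorname{Ent}(Y_{ij})\le\mathbf E|Y_{ij}|+\ln(1+2/h)\le\Lambda:=4\sqrt k.$$

*Step 2: almost independent rows.* Let $Y_i$ consist of the first $2q$ entries of row $i$. Put $f(t)=\operatorname{Ent}(Y_{t+1}\mid Y_1,\dots,Y_t)$. By symmetry $f$ is nonincreasing, and $0\le f\le2q\Lambda$. So some $t\in\{0,N,\dots,p-N\}$ has $f(t)-f(t+N)\le2q\Lambda N/p$.

Put $Z=(Y_1,\dots,Y_t)$. Then

$$\sum_{i=1}^N\operatorname{Ent}(Y_{t+i}\mid Z)-\operatorname{Ent}(Y_{t+1},\dots,Y_{t+N}\mid Z)\le\frac{2q\Lambda N^2}{p}=8k^{-1/2}.$$

The left side is the mean relative entropy between the conditional law of these $N$ rows and the product of its marginals. The marginals coincide. By Pinsker's inequality, given $Z$ the rows are independent and identically distributed, up to a mean total variation error $o(1)$.

*Step 3: almost independent coordinates.* For $0\le s\le q$ put

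$$g(s)=\operatorname{Ent}(Y_{t+1,s+1}\mid Z,Y_{t+1,1},\dots,Y_{t+1,s}).$$

Permutations of the first $2q$ columns act bijectively on $Z$. Hence $g(s)$ is unchanged if $Y_{t+1,s+1}$ is replaced by $Y_{t+1,j}$ with $s<j\le2q$, and $g$ is nonincreasing. Since $0\le g\le\Lambda$, some $s\in\{0,k,\dots,q-k\}$ has $g(s)-g(s+k)\le\Lambda k/q$.

Put

$$V=(Y_{t+1,1},\dots,Y_{t+1,s}),\qquad X=(Y_{t+1,s+1},\dots,Y_{t+1,s+k}).$$

As in Step 2, the mean relative entropy between the law of $X$ given $(Z,V)$ and the product of its marginals is at most $\Lambda k^2/q=4k^{-41/2}$.

Define a law $\pi_Z$ as follows. Draw $V$ given $Z$, and then draw the $k$ coordinates independently from their conditional laws given $(Z,V)$. The mean total variation distance between $\pi_Z$ and the law of $X$ given $Z$ is $O(k^{-41/4})=o(1/N)$.

Combine this with Step 2, (13) and Markov's inequality. For a set of values of $Z$ of probability $1-o(1)$,

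$$\mathbf P\bigl(N\text{ independent rows from }\pi_Z\text{ contain a square submatrix with }\sigma_{\min}\in W\bigr)\le1/2. \tag{15}$$

*Step 4: randomness survives the conditioning.* Let $\mathcal L$ be the collection of entries of $Y$ in the first $t$ rows or the first $s$ columns. Then $\operatorname{Ent}(\mathcal L)\le(tn+sm)\Lambda\le2p\Lambda mn/d$.

The signs $S_{ij}$ are independent, so their mutual informations with $\mathcal L$ sum to at most $\operatorname{Ent}(\mathcal L)$. For $i>t$ and $j>s$ these informations are equal by symmetry, and there are at least $mn/4$ such pairs. Each of them is therefore at most $8p\Lambda/d=o(1)$.

The pair $(Z,V)$ is a function of $\mathcal L$. Pinsker's inequality gives

$$\mathbf E\bigl[\mathbf E(S_{t+1,s+j}\mid Z,V)^2\bigr]=o(1),\qquad1\le j\le k.$$

Put $\bar X_j=\mathbf E(X_j\mid Z,V)$. By (14) and the Cauchy–Schwarz inequality,

$$\mathbf E|X_j-\bar X_j|\ge\mathbf E\,S_{t+1,s+j}(X_j-\bar X_j)\ge\varepsilon/2. \tag{16}$$

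*Step 5: a rich vector.* Given $(Z,V)$, draw two independent vectors $X',X''$ from the product of the conditional marginals. Put $a=(X'+X'')/2$ and $w=(X'-X'')/2$. With independent signs $\zeta_j$, the vector $X^\circ=a+(\zeta_jw_j)_j$ has law $\pi_Z$ given $Z$.

By (16) and Jensen's inequality, $\mathbf E|w_j|\ge4\delta$. Also $\mathbf Ew_j^2\le1$. From

$$|w_j|\le\delta+\delta w_j^2+\delta^{-1}\mathbf 1\{\delta\le|w_j|\le1/\delta\}$$

we get $\mathbf P(\delta\le|w_j|\le1/\delta)\ge2\delta^2$.

For the indices with $|w_j|\notin[\delta,1/\delta]$, add $\zeta_jw_j$ to $a_j$ and set $w_j=0$. This represents $X^\circ$ as in Section 4, with $\mathbf E|F|\ge2\delta^2k$. Hence $\mathbf P(|F|\ge\delta^2k)\ge\delta^2$.

For every choice of signs, $\|X^\circ\|^2\le\|X'\|^2+\|X''\|^2$. The right side has mean at most $2k$, so it exceeds $k/\beta$ with probability at most $\delta^2/2$.

Let $\mathcal E$ be the event that the type satisfies (5) for all choices of signs. We have shown that $\mathbf P(\mathcal E)\ge\delta^2/2$. Thus $\mathbf P(\mathcal E\mid Z)\ge\delta^2/4$ for a set of values of $Z$ of probability at least $\delta^2/4$.

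Fix such a value of $Z$ for which (15) also holds. Among $N=k^{10}$ independent rows from $\pi_Z$, at least $k^{19/2}$ satisfy $\mathcal E$, with probability $1-o(1)$. Given which rows these are, they are independent copies of a $\beta$-rich vector. Theorem 4 now contradicts (15). ∎

**Proof of Theorem 2.** We first remove the scaling. Let $0\ne M\in\mathcal M_{K_d}$ with $\|M\|^2\le mn$, and put $K=2K_d$. Write $M=D_1M^0D_2$ with positive diagonal $D_1,D_2$, where $\|M^0\|_\infty=1$ and $\chi(M^0)\le K$. The nonzero entries of $M^0$ have moduli in $[1/K,1]$.

For integers $\lambda,\mu$, let block $(\lambda,\mu)$ of $M$ consist of the rows with $(D_1)_{ii}\in[K^\lambda,K^{\lambda+1})$ and the columns with $(D_2)_{jj}\in[K^\mu,K^{\mu+1})$. Its nonzero entries have moduli in $[K^{\lambda+\mu-1},K^{\lambda+\mu+2}]$. Its constant $\chi$ is at most $K^{1-\lambda-\mu}$.

For $l\in\{-2,-1,0,1\}$, let $M^{(l)}$ keep the blocks with $\lambda+\mu=l$ and be zero elsewhere. These blocks occupy disjoint rows and disjoint columns. Hence $\chi(M^{(l)})\le K^3\le K_d^4$ for large $d$, and $\|M^{(l)}\|\le\|M\|$.

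Every remaining entry of $M$ has modulus at most $1/K$ or at least $K$. The sum of these moduli is at most $(mn+\|M\|^2)/K\le2mn/K$.

Let $\mathcal T=\{M\in\mathcal M_{K_d}:\|M\|\le1\}$. Applying Lemma 4 to the four parts and rescaling, we obtain

$$\mathbf E\sup_{M\in\mathcal T}\langle S,M\rangle=o(\sqrt{mn}).$$

The set $\mathcal T$ is symmetric, so absolute values do not change this supremum.

Now let $\Xi$ be a noise of level $R$, independent of $S$. Symmetrize, split the entries at $|\xi_{ij}|=v$, and apply the contraction principle [14] to the bounded part. This gives

$$\mathbf E\sup_{\mathcal T}|\langle\Xi,M\rangle|\le2\,\mathbf E\sup_{\mathcal T}\sum_{i,j}S_{ij}\xi_{ij}M_{ij}\le2v\,\mathbf E\sup_{\mathcal T}\langle S,M\rangle+\frac{2\sqrt{Rmn}}{v}.$$

Taking $v=4\sqrt R/\varepsilon$ and then $d$ large proves (2). ∎

**Proof of Theorem 3.** For large $d$, each of the following statements fails with probability at most $\varepsilon/3$.

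1. $\|A\|,\|A_0\|\le R_1\sqrt{mn}$ for a suitable $R_1=R_1(R,\varepsilon)\ge1$. This follows from Markov's inequality.
2. $|\langle\Xi,A_0\rangle|\le\varepsilon mn/8$. This follows from Chebyshev's inequality, since the variance is at most $R^{3/2}mn$.
3. $|\langle\Xi,M\rangle|\le\varepsilon mn/8$ for all $M\in\mathcal M_K$ with $\|M\|\le3R_1\sqrt{mn}$. This follows from Theorem 2 and Markov's inequality.

When all three hold, every such $M$ satisfies

$$\bigl|\,\|A-M\|^2-\|A_0-M\|^2-\|\Xi\|^2\bigr|=2\,|\langle\Xi,A_0-M\rangle|\le\varepsilon mn/2. \tag{17}$$

Since $0\in\mathcal M_K$, the infima defining $\rho_K(A)$ and $\rho_K(A_0)$ may be restricted to $\|M\|\le2R_1\sqrt{mn}$. So (17) gives (3), with $\varepsilon/2$ in place of $\varepsilon$.

For $H$ as in the theorem, the matrix $M=A+H$ has norm at most $2\|A\|+\sqrt{mn}\le3R_1\sqrt{mn}$. By (17),

$$\|A_0-M\|^2\le\|H\|^2-\|\Xi\|^2+\varepsilon mn/2\le\rho_K(A_0)^2+2\varepsilon mn,$$

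which is (4). ∎

## References

1. Mangasarian, O.L., Shiau, T.-H., Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, SIAM J. Control Optim., 25, No. 3, 583–595 (1987).
2. Li, W., The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program, Linear Algebra Appl., 187, 15–40 (1993).
3. Tikhonov, A.N., On approximate systems of linear algebraic equations, Zh. Vychisl. Mat. Mat. Fiz., 20, No. 6, 1373–1383 (1980) [in Russian].
4. Leonov, A.S., The minimal pseudo-inverse matrix method, USSR Comput. Math. Math. Phys., 27, No. 4, 107–117 (1987).
5. Erokhin, V.I., Krasnikov, A.S., Volkov, V.V., Khvostov, M.N., Matrix correction minimal with respect to the Euclidean norm of a pair of dual linear programming problems, Proc. DOOR 2016, CEUR Workshop Proceedings (2016).
6. Volkov, V.V., Erokhin, V.I., Krasnikov, A.S., Razumov, A.V., Khvostov, M.N., Minimum-Euclidean-norm matrix correction for a pair of dual linear programming problems, Zh. Vychisl. Mat. Mat. Fiz., 57, No. 11, 1788–1803 (2017) [in Russian].
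7. Vavasis, S.A., Ye, Y., A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program., 74, 79–120 (1996).
8. Dadush, D., Huiberts, S., Natura, B., Végh, L.A., A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, Math. Program., 204, 135–206 (2024).
9. Dadush, D., Eisenbrand, F., Pinchasi, R., Rothvoss, T., Singer, N., Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure, arXiv:2510.20301 (2025).
10. Bondar, J., Vavasis, S., On the exponential circuit imbalance of the Ben-Tal Nemirovski approximation, arXiv:2608.12550 (2026).
11. Dunagan, J., Spielman, D.A., Teng, S.-H., Smoothed analysis of condition numbers and complexity implications for linear programming, Math. Program., 126, 315–350 (2011).
12. Todd, M.J., Tunçel, L., Ye, Y., Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems, Math. Program., 90, 59–69 (2001).
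13. Rademacher, L., Shu, C., The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes, arXiv:2009.12685 (2020).
14. Vershynin, R., High-Dimensional Probability, Cambridge University Press, 2018.
15. Rudelson, M., Vershynin, R., The Littlewood–Offord problem and invertibility of random matrices, Adv. Math., 218, No. 2, 600–633 (2008).
16. Livshyts, G.V., Tikhomirov, K., Vershynin, R., The smallest singular value of inhomogeneous square random matrices, Ann. Probab., 49, No. 3, 1286–1309 (2021); arXiv:1909.04219.
17. Odlyzko, A.M., On subspaces spanned by random selections of ±1 vectors, J. Combin. Theory Ser. A, 47, No. 1, 124–133 (1988).
18. Raghavendra, P., Tan, N., Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA 2012, 373–387.
19. Cover, T.M., Thomas, J.A., Elements of Information Theory, 2nd ed., Wiley, 2006.
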